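# A short proof of exponential stability for cooperative distributed model predictive control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Stewart, Venkat, Rawlings, Wright and Pannocchia that cooperative distributed linear model predictive control is exponentially stabilizing however early its iteration is stopped. As in the original, the input constraints are convex and uncoupled, the state penalty is semidefinite and detectable, and each optimization starts from a feasible point. The closed loop is a stable linear system plus a perturbation whose square is bounded by the drop in cost, and the theorem follows without a lower bound on the cost or an extended state. The same argument covers output feedback under feasibility and Lipschitz conditions on the reinitialization. With one further estimate, it shows that detectability is unnecessary and that the controller's stability constraint is needed only at the initial time. An example shows that enforcing this constraint on a warm start that violates it can destabilize the plant.

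*Keywords:* Model predictive control; Cooperative control; Suboptimal control; Exponential stability

## 1. Introduction

In cooperative distributed model predictive control (MPC), several controllers share one plantwide objective. Each minimizes it over its own inputs, the proposals are averaged, and the exchange is repeated until an input must be applied. The method is useful because stability does not wait for convergence. Stewart et al. [1, Theorem 9] make this precise for linear plants with hard input constraints, building on the thesis of Venkat [2].

Their proof, the shortest known to us, goes through the theory of suboptimal MPC [3]; see also [4, Ch. 6]. The state is extended by the planned input sequence, and the cost is bounded above and below on the extended space. A constraint that bounds the inputs by the state then turns the cost into a Lyapunov function, and the input sequence is eliminated at the end. Two of these estimates use positive definiteness, of the cost and of the stage cost, which the hypotheses do not supply. For instance, a stable plant with zero state penalty is allowed, and its cost vanishes whenever the inputs do. The usual remedy for semidefinite penalties is to add a storage function obtained from detectability, as in Grimm et al. [5] and Köhler et al. [6].

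Other work avoids the bound on the inputs. Allan et al. [7] do so for positive definite stage costs by changing the warm start near the origin. Feller and Ebenbauer [8] replace hard constraints by relaxed barriers, and use the progress of the optimizer in an invariance argument to prove asymptotic stability. Necoara and Clipici [9] prove a linear convergence rate for a parallel coordinate descent variant of the iteration, and obtain stability from suboptimal MPC theory.

Our proof works in the plant state alone and needs only an upper bound on the nonnegative cost. Its ingredients are classical. The shift argument comes from [3,10], the averaging argument and the global input bound from [1,2], and Lemma 2 is a linear form of the storage function idea of [5]. All are proved here. Our contribution is the shorter route, together with Theorem 10 and the example.

Section 2 proves a lemma on perturbed linear systems. Section 3 defines the controller for any finite number of subsystems and proves the stability theorem. Lemmas 2 and 5 and the paragraphs following Theorem 6 make up the entire proof. The later sections are supplements: Section 4 treats output feedback, Section 5 removes the stability constraint after the initial time, and Section 6 shows that feasibility of the warm start cannot be ignored.

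**Notation.** We write $|\cdot|$ for the Euclidean norm and its induced matrix norm, $'$ for transpose, and $\mathbb I_{1:M}=\{1,\dots,M\}$. A linear map is *stable* if its spectral radius is less than one. Closed-loop time appears in parentheses and prediction time in square brackets. A superscript $+$ denotes the value at the next sample time.

## 2. Perturbed linear systems

**Definition 1** (*Exponential stability*)**.** The origin is exponentially stable on $\mathbb X$ if there are $\alpha>0$ and $\gamma\in(0,1)$ such that every closed-loop trajectory starting in $\mathbb X$ stays in $\mathbb X$ and satisfies $|x(k)|\le\alpha|x(0)|\gamma^k$ for all $k\ge0$.

**Lemma 2** (*Perturbation bounded by a cost decrease*)**.** *Let $T$ be a stable linear map of a finite-dimensional Euclidean space, and let $b,c>0$. Suppose that vectors $z(k)$ and numbers $V(k)$ satisfy, at every time,*

$$0\le V\le b|z|^2,\qquad c\,|z^+-Tz|^2\le V-V^+. \tag{2.1}$$

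*Then $|z(k)|\le\alpha|z(0)|\gamma^k$, where $\alpha>0$ and $\gamma\in(0,1)$ depend only on $T,b,c$.*

**Proof.** Take $\theta<1$ larger than the spectral radius of $T$. The norm $\|z\|=\sum_{j\ge0}\theta^{-j}|T^jz|$ satisfies $\|Tz\|\le\theta\|z\|$ and $|z|\le\|z\|\le\beta|z|$ for some $\beta$. By convexity of $\|\cdot\|^2$,

$$\|z^+\|^2\le\theta\|z\|^2+\frac{\|z^+-Tz\|^2}{1-\theta}\le\theta\|z\|^2+\kappa(V-V^+),\qquad \kappa=\frac{\beta^2}{c(1-\theta)}.$$

The quantity $W=\|z\|^2+\kappa V$ lies between $\|z\|^2$ and $(1+\kappa b)\|z\|^2$, so

$$W^+\le W-(1-\theta)\|z\|^2\le\gamma^2W,\qquad \gamma^2=1-\frac{1-\theta}{1+\kappa b}.$$

The claim follows with $\alpha=\beta\sqrt{1+\kappa b}$. □

## 3. Cooperative model predictive control

### 3.1. Definitions

The setting is that of [1, Sections 3 and 6].

#### 3.1.1. Models

There are $M$ subsystems. Input $u_j$ acts on subsystem $i$ through

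$$x_{ij}^+=A_{ij}x_{ij}+B_{ij}u_j,\qquad i,j\in\mathbb I_{1:M}.$$

Set $x_i=(x_{i1},\dots,x_{iM})$ and $A_i=\operatorname{diag}(A_{i1},\dots,A_{iM})$. Stacking all states and inputs gives $x^+=Ax+Bu$ with $A=\operatorname{diag}(A_1,\dots,A_M)$.

Let $\mathcal S_{ij}$ be the stable invariant subspace of $A_{ij}$. The product $\mathcal S$ of these spaces is the stable invariant subspace of $A$. Let $\Pi$ be the orthogonal projector onto $\mathcal S$.

#### 3.1.2. Objective function

Given weights $\rho_i>0$ and penalties $Q_i\ge0$ and $R_i>0$, put $Q=\operatorname{diag}(\rho_iQ_i)$, $R=\operatorname{diag}(\rho_iR_i)$ and

$$\ell(x,u)=\tfrac12(x'Qx+u'Ru).$$

An input sequence $\mathbf u=(u[0],\dots,u[N-1])$ generates predictions $x[0]=x,\dots,x[N]$. Its cost is

$$V(x,\mathbf u)=\sum_{t=0}^{N-1}\ell(x[t],u[t])+\sum_{t\ge0}\ell(A^t\Pi x[N],0). \tag{3.1}$$

The second sum is the terminal penalty of [1, (3.4)–(3.5)], with the solution of the Lyapunov equation written as a series. Thus $V$ is a nonnegative quadratic form in $(x,\mathbf u)$, and it is strictly convex in $\mathbf u$.

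#### 3.1.3. Constraints

Each $\mathbb U_i$ is a compact convex neighborhood of the origin. For given $r,d_i>0$, the sequence $\mathbf u_i$ of controller $i$ is subject to

$$\mathbf u_i\in\mathbb U_i^N, \tag{3.2a}$$

$$x_{ji}[N]\in\mathcal S_{ji}\quad\text{for all }j, \tag{3.2b}$$

$$|\mathbf u_i|\le d_i\sum_j|x_{ji}|\quad\text{if }|x_{ji}|\le r\text{ for all }j. \tag{3.2c}$$

Condition (3.2b) is the terminal constraint on the unstable modes [1, (3.6d)], and (3.2c) is the *stability constraint*.

We call $\mathbf u$ *admissible* for $x$ if (3.2a) and (3.2b) hold for all $i$, and *feasible* if (3.2c) holds as well. The set of states that have an admissible sequence is $\mathcal X_N$. For fixed $x$, the conditions (3.2) involve only $\mathbf u_i$. The feasible set is therefore a product of compact convex sets, one for each controller.

#### 3.1.4. Algorithm

Fix $w_i>0$ with $\sum_iw_i=1$. Given an iterate $\mathbf v^p$, controller $i$ minimizes $V(x,\cdot)$ over its own block subject to (3.2), holding the other blocks at their values in $\mathbf v^p$. Call the resulting full sequence $\mathbf v^{p,i}$. The next iterate is

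$$\mathbf v^{p+1}=\sum_iw_i\mathbf v^{p,i}. \tag{3.3}$$

After any finite number of iterations, which may vary with time, the current iterate becomes $\mathbf u$ and the plant receives $u=u[0]$. The next optimization begins from the *warm start*

$$\tilde{\mathbf u}^+=(u[1],\dots,u[N-1],0).$$

#### 3.1.5. Assumptions

**Assumption 3.** For every $i\in\mathbb I_{1:M}$:

(a) the pair $(A_i,Q_i)$ is detectable;

(b) the constraints (3.2) have a solution $\mathbf u_i$ whenever $|x_{ji}|\le r$ for all $j$.

Part (b) is [1, Assumption 8]. It ensures that every state in $\mathcal X_N$ has a feasible sequence. We make no further use of the stabilizability and horizon conditions in [1, Assumption 3].

**Assumption 4** (*Feasible start*)**.** At each sample time, the starting point $\mathbf v^0$ is feasible.

**Remark 1.** In [1] this condition is part of the description of the algorithm: the warm start is introduced as a feasible sequence, and the update is defined from a feasible iterate. The proof there relies on it for both the cost decrease and the input bound. We state it separately because the warm start need not inherit (3.2c). Without it the theorem is false (Section 6). Section 5 gives a form of the controller for which it holds automatically after the initial time.

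### 3.2. Stability of cooperative model predictive control

**Lemma 5** (*Descent*)**.**

(a) *If $\mathbf u$ is admissible for $x$, then $\tilde{\mathbf u}^+$ is admissible for $Ax+Bu$, and $V(Ax+Bu,\tilde{\mathbf u}^+)=V(x,\mathbf u)-\ell(x,u)$.*

(b) *If $\mathbf v^p$ is feasible, then so is $\mathbf v^{p+1}$, and*

$$V(x,\mathbf v^{p+1})\le\sum_iw_iV(x,\mathbf v^{p,i})\le V(x,\mathbf v^p).$$

**Proof.** (a) Admissibility is preserved because $0\in\mathbb U_i$ and $A\mathcal S\subseteq\mathcal S$. For an admissible sequence, (3.1) is the infinite-horizon cost of that sequence followed by zeros. Shifting deletes the first term.

(b) Feasibility and the first inequality follow from convexity. The second inequality holds because each controller may leave its block unchanged. □

**Theorem 6** (*Exponential stability*; [1, Theorem 9 and Section 6])**.** *Under Assumptions 3 and 4, the origin of the closed-loop system $x^+=Ax+Bu$ is exponentially stable on $\mathcal X_N$. The constants do not depend on the numbers of iterations.*

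**Proof.** Write $V=V(x,\mathbf u)$ along the closed loop. By Lemma 5, $\mathbf u$ is always feasible, so $x$ stays in $\mathcal X_N$, and $V-V^+\ge\ell(x,u)$.

Feasible sequences satisfy

$$|\mathbf u|\le d|x| \tag{3.4}$$

for a constant $d$. This follows from (3.2c) when $|x|\le r$, and from boundedness of the $\mathbb U_i$ when $|x|>r$. Since $V$ is a nonnegative quadratic form, $0\le V\le b|x|^2$ for a constant $b$.

By detectability, choose $K$ such that $T=A-KQ$ is stable. Because $|Qx|^2\le|Q|\,x'Qx$ and $R>0$, there is a constant $c>0$ with

$$c\,|x^+-Tx|^2=c\,|KQx+Bu|^2\le\ell(x,u)\le V-V^+.$$

Apply Lemma 2 with $z=x$. □

## 4. Output feedback

Now let the controller act on an estimate $\hat x$ with error $e=x-\hat x$. As in [1, (4.2)],

$$\hat x^+=A\hat x+Bu+Le,\qquad e^+=A_Le,$$

where $A_L$ is stable. The term $Le$ can make the warm start inadmissible. The iteration therefore starts from the sequence $\mathbf h^+$ that is admissible for $\hat x^+$ and closest to $\tilde{\mathbf u}^+$ in the $R$-weighted norm. We require a constant $L_h$ such that

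$$|\mathbf h^+-\tilde{\mathbf u}^+|\le L_h|e|. \tag{4.1}$$

The same estimate is used in [1, Section 4.4]. We verify it for polytopes in the Appendix, and keep it as a hypothesis for other input sets.

**Proposition 7.** *If every $\mathbb U_i$ is a polytope, there is a constant $L_h$ such that (4.1) holds whenever $\mathbf u$ is admissible for $\hat x$ and $\hat x^+\in\mathcal X_N$.*

**Theorem 8** (*Stability with estimate error*; cf. [1, Theorem 13])**.** *Let Assumption 3 hold and fix $L_h$. There are $\alpha>0$ and $\gamma\in(0,1)$ such that*

$$|(\hat x(k),e(k))|\le\alpha|(\hat x(0),e(0))|\gamma^k$$

*along every trajectory on which $\hat x$ stays in $\mathcal X_N$ and Assumption 4 and (4.1) hold.*

**Proof.** Write $V=V(\hat x,\mathbf u)$ and $\ell=\ell(\hat x,u)$. The square root of a nonnegative quadratic form is a seminorm. Hence Lemma 5 and (4.1) give $\sqrt{V^+}\le\sqrt{V-\ell}+\mu|e|$ for a constant $\mu$.

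Put $J=\mu\sum_{j\ge0}|A_L^je|$, so that $J^+=J-\mu|e|$, and let $\tilde V=(\sqrt V+J)^2$. Then

$$\tilde V^+\le(\sqrt{V-\ell}+J)^2\le\tilde V-\ell.$$

By (3.4), $\tilde V$ is at most a constant times $|z|^2$, where $z=(\hat x,e)$. With $K$ and $c$ from the proof of Theorem 6, the matrix

$$T=\begin{bmatrix}A-KQ&L\\0&A_L\end{bmatrix}$$

is stable, and $c|z^+-Tz|^2=c|KQ\hat x+Bu|^2\le\ell$. Apply Lemma 2 to $z$ and $\tilde V$. □

## 5. Removing the stability constraint

We return to state feedback. In the *relaxed algorithm*, at each time $k\ge1$, controller $i$ replaces (3.2c) by any closed convex constraint on $\mathbf u_i$ that its warm start satisfies. This constraint stays fixed during the iterations at that time.

For example, a controller may omit (3.2c) altogether. It may also impose (3.2c) exactly when its warm start satisfies it, which reproduces the algorithm of Section 3 whenever Assumption 4 holds.

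By Lemma 5(a), the warm start of an admissible sequence is feasible for the relaxed constraints, and Lemma 5(b) applies unchanged. We need the following sharper form of it, which is proved in the Appendix. Estimates of this kind for a single step are standard in coordinate descent; see [9, (7)].

**Lemma 9** (*Sufficient decrease*)**.** *There is a constant $c>0$, depending only on the form $V$ and the weights $w_i$, such that the iteration (3.3), started from a point of any product of closed convex constraint sets, satisfies*

$$c\,|\mathbf v^p-\mathbf v^0|^2\le V(x,\mathbf v^0)-V(x,\mathbf v^p)\qquad\text{for all }p\ge0.$$

**Theorem 10** (*Stability of the relaxed algorithm*)**.** *Let $Q_i\ge0$ and $R_i>0$, with no detectability assumption. There are $\alpha>0$ and $\gamma\in(0,1)$, independent of the numbers of iterations, such that the relaxed algorithm satisfies*

$$|(x(k),\mathbf u(k))|\le\alpha|(x(0),\mathbf u(0))|\gamma^k$$

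*whenever $\mathbf u(0)$ is admissible for $x(0)$. If $\mathbf u(0)$ is always chosen to satisfy (3.2c) as well, the origin is exponentially stable on $\mathcal X_N$.*

**Proof.** On the linear space of pairs $z=(x,\mathbf u)$ with $x[N]\in\mathcal S$, define $Tz=(Ax+Bu,\tilde{\mathbf u}^+)$. This linear map takes the space into itself. It is stable because, for $k\ge N$,

$$T^kz=(A^{k-N}x[N],0)\to0.$$

By Lemma 5, $\mathbf u$ remains admissible along the closed loop. The difference $z^+-Tz=(0,\mathbf u^+-\tilde{\mathbf u}^+)$ is the change made by the iteration, so Lemmas 9 and 5(a) give

$$c\,|z^+-Tz|^2\le V(Tz)-V(z^+)\le V(z)-V(z^+).$$

Also $0\le V(z)\le b|z|^2$ for a constant $b$. Lemma 2 proves the first claim. The second follows from (3.4) at time zero. □

## 6. Example

We show that Theorem 6 fails if Assumption 4 is dropped and (3.2c) is enforced regardless of the warm start.

### 6.1. Plant and controller

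Take $M=N=2$, $\rho_i=1$, $w_i=1/2$, $r=1$, and one iteration per sample. Fix any $d_1=d_2\ge6$ and set $\varepsilon=1/(100d_1)$. With $x_{11}=(\xi_1,\xi_2,\xi_3)$ and $u_1=(\sigma,\tau)\in[-1,1]^2$, let

$$\xi_1^+=10\xi_3/\varepsilon-\tau,\qquad \xi_2^+=\varepsilon(\xi_1-\sigma),\qquad \xi_3^+=\varepsilon\sigma.$$

The other three blocks are scalar, have $A_{ij}=B_{ij}=0$, and start at zero. Take $\mathbb U_2=[-1,1]$ and

$$\ell=199(\xi_2/\varepsilon)^2+99.5\sigma^2+\tau^2+u_2^2.$$

The matrix $A$ is nilpotent, so Assumption 3 holds, as do Assumptions 3 and 8 of [1]. Started from zero, $\mathbf u_2$ remains zero. For $\mathbf u_1=(\sigma_0,\tau_0,\sigma_1,\tau_1)$, the cost is, up to a term independent of the inputs,

$$\begin{aligned}&\big[199(\xi_1-\sigma_0)^2+199(10\sigma_0-\tau_1)^2+99.5\sigma_0^2+\tau_1^2\big]\\&\qquad+\big[199(10\xi_3/\varepsilon-\tau_0-\sigma_1)^2+19999.5\sigma_1^2+\tau_0^2\big].\end{aligned}$$

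### 6.2. Closed-loop response

Suppose that $x_{11}=(a,0,0)$ with $0<a\le1/5$, and that the starting sequence is $(\eta,0,0,0)$ with $|\eta|\le a/100$. The unconstrained minimizer $(a/2,0,0,4.975a)$ is feasible. Averaging gives

$$\mathbf u_1=(s,0,0,2.4875a),\qquad 0.245a\le s\le0.255a.$$

The next state is $\varepsilon(0,a-s,s)$, whose norm is at most $\varepsilon a$. Constraint (3.2c) now forces $|\mathbf u_1|\le a/100$, which the warm start $(0,2.4875a,0,0)$ violates. Since $\xi_1=0$, the constrained minimizer has $\sigma_0=\tau_1=0$: zeroing these entries preserves feasibility and minimizes the first bracket. Averaging therefore gives

$$\mathbf u_1=(0,\tau_0,\bar\eta,0),\qquad \tau_0\le1.25a,\quad|\bar\eta|\le a/200.$$

The following state is $(\bar a,0,0)$ with $\bar a=10s-\tau_0\ge1.2a$, and its warm start is $(\bar\eta,0,0,0)$. The argument repeats as long as $\bar a\le1/5$. Thus, from the zero initial guess and an arbitrarily small $a>0$, the state leaves the ball of radius $1/5$. The origin is unstable. By Theorem 10, deleting (3.2c) after the initial time makes it exponentially stable.

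## 7. Conclusion

With feasible starting points, exponential stability of cooperative MPC follows from descent of the cost, an upper bound on the cost, and a comparison with a stable linear system. Taking that system from detectability proves the theorem of [1], including semidefinite state penalties and any finite number of subsystems. Taking it to be the warm-start shift shows that, under state feedback, detectability can be dropped and the stability constraint is needed only at the initial time.

## Appendix. Further proofs

Neither proof below is used for Theorem 6.

**Proof of Proposition 7.** We use Hoffman's bound [11]. For fixed matrices $G$ and $F$ there is a constant $H$ with the following property: whenever $\{v:Gv\le g,\ Fv=f\}$ is nonempty, every $v^0$ with $Gv^0\le g$ lies within distance $H|Fv^0-f|$ of it.

The sequences admissible for $\hat x^+$ form such a set, with $f$ linear in $\hat x^+$. By Lemma 5(a), $\tilde{\mathbf u}^+$ is admissible for $\hat x^+-Le$. It therefore satisfies the inequalities, and its residual in the equations is linear in $e$. Equivalence of the Euclidean and $R$-weighted norms gives (4.1). □

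**Proof of Lemma 9.** The case $p=0$ is trivial, so let $p\ge1$. Suppress $x$ and write

$$V(\mathbf v^0+\delta)=V(\mathbf v^0)+g'\delta+q(\delta),$$

where $q$ is a fixed positive definite quadratic form. Let $E_i$ be the projection that keeps block $i$ and zeroes the others. Choose $\lambda\ge1/\min_iw_i$ such that $\sum_iq(E_i\delta)/w_i\le\lambda q(\delta)$ for all $\delta$, and put $t=1/(2\lambda)$.

Now take $\delta=\mathbf v^p-\mathbf v^0$. Since $V(\mathbf v^p)\le V(\mathbf v^0)$, we have $g'\delta\le-q(\delta)$. Since $t\le w_i$ and the constraint set is a product of convex sets, the point $\mathbf v^0+(t/w_i)E_i\delta$ was available to controller $i$ in the first iteration. By Lemma 5(b),

$$\begin{aligned}V(\mathbf v^p)\le V(\mathbf v^1)&\le\sum_iw_iV\big(\mathbf v^0+(t/w_i)E_i\delta\big)\\&\le V(\mathbf v^0)+t\,g'\delta+t^2\lambda\,q(\delta)\le V(\mathbf v^0)-\frac{q(\delta)}{4\lambda}.\end{aligned}$$

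The claim follows because $q$ is positive definite. □
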